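# Local Minima of Bregman Clustering: a Sharp Threshold for Collapse

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu and Belkin showed that optimal Bregman clustering with $k$ centers in $\mathbb R^d$ has loss of order $k^{-2/d}$, and they identified the limit distribution of the centers. We determine how much of this survives for local minima, where Lloyd's algorithm can stop. For the uniform density on any convex body, we construct a generator whose Hessian is Hölder continuous and arbitrarily close to the identity, and which has local minima with $k\to\infty$ whose loss does not tend to zero. The distribution of their centers collapses to a point. The same happens for ordinary $k$-means with an almost constant density. We also find the exact threshold, in every dimension. For positive densities and positive definite Hessians on a convex body, with modulus of continuity $O(\omega)$, the loss of local minima always tends to zero if and only if $\int_0^1 dt/\omega(t)=\infty$.

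## 1 Introduction

Bregman clustering [1] extends $k$-means to a large family of losses for which Lloyd's algorithm still works. Liu and Belkin [10] studied it with many centers, extending the Euclidean theory [5]. Assuming a uniformly continuous Hessian and a moment condition, they found the asymptotic loss and the limit distribution of the centers. Boutoille and Pagès [3] recently gave a detailed proof of the formula for the loss.

These theorems concern global minima. The experiments in [10] test them with Lloyd's algorithm, which can stop at any local minimum. This raises the question of whether the theorems can be improved to cover local minima.

We prove three results, for positive densities and positive definite Hessians on a convex body in any dimension. Let $\omega$ be their modulus of continuity.

1. If $\int_0^1dt/\omega(t)<\infty$, one fixed clustering problem can have local minima with $k\to\infty$ that keep only boundedly many centers outside each neighborhood of a prescribed point. Their loss stays bounded away from zero (Theorem 1).
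2. If $\int_0^1dt/\omega(t)=\infty$, which is Osgood's condition, the loss of all local minima tends to zero uniformly (Theorem 2).
3. If $\omega(t)/t\to\infty$ as $t\to0$, one fixed problem can have every probability measure as a limit distribution of centers, along attracting fixed points of Lloyd's algorithm (Theorem 3).

Poor local minima are familiar for finite data sets with widely separated groups [8]. In our examples the data can be exactly uniform. Mérigot, Santambrogio and Sarrazin [12, Remark 2] observe that equally spaced collinear centers in a square form a critical point with large loss, but for large $k$ this is a saddle. Their paper, and announced work with Figalli on stable critical points [14], treat the variant in which all clusters have equal mass. On the line, log-concavity assumptions give uniqueness theorems [4, 9]. We know of no earlier regularity threshold for the consistency of local minima.

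## 2 Preliminaries and Existing Work

### 2.1 Bregman clustering and its asymptotic analysis

Let $\Omega\subset\mathbb R^d$ be compact and convex with nonempty interior. A *modulus* is a continuous concave function $\omega$ on $[0,\infty)$ with $\omega(0)=0$ that is positive elsewhere. Thus $\omega$ is nondecreasing and $\omega(t)/t$ is nonincreasing. For functions on $\Omega$ put
$$\|f\|_\omega=\sup|f|+\sup_{x\ne y}\frac{|f(x)-f(y)|}{\omega(|x-y|)}.$$

**Definition 1.** *A* problem *$(\phi,P)$ consists of a generator $\phi\in C^2(\mathbb R^d)$ and a continuous probability density $P$ on $\Omega$, with $\kappa^{-1}I\le\nabla^2\phi\le\kappa I$ and $\kappa^{-1}\le P\le\kappa$ for some $\kappa$. It is* smooth *if both are $C^\infty$. It is* $\omega$-regular *if $\kappa$ can be chosen so that also $\|\nabla^2\phi\|_\omega,\|P\|_\omega\le\kappa$.*

The divergence, and the loss of a set $\alpha\subset\Omega$ of $k$ distinct centers, are
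$$D_\phi(x,a)=\phi(x)-\phi(a)-\nabla\phi(a)\cdot(x-a),\qquad L(\alpha)=\int_\Omega\min_{a\in\alpha}D_\phi(x,a)\,P(x)\,dx .$$
The *cell* $V_a$ is the convex subset of $\Omega$ where $a$ attains the minimum. Its mass is $m_a$.

For a smooth problem the optimal loss has order $k^{-2/d}$. By [10, Theorem 2], the empirical measures of optimal sets of centers converge weakly to the probability density proportional to
$$(\det\nabla^2\phi)^{1/(d+2)}P^{d/(d+2)}.\tag{1}$$
We use (1) only in Theorem 3.

### 2.2 Local minima

A *local minimum* is a set of $k$ distinct centers that locally minimizes $L$ on $\Omega^k$. The next lemma is standard in the Euclidean case [11, 13]. All proofs are in the Appendix. The symbols $\lesssim$ and $\asymp$ hide positive constants.

**Lemma 1.** *At a local minimum, each center is the centroid of its cell. In the coordinates $y_a=\nabla\phi(a)$, the loss is $C^2$ nearby, with Hessian $\mathcal A-\mathcal B$, where*
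$$\mathcal A(v)=\sum_a m_a\,v_a^T\nabla^2\phi(a)^{-1}v_a,\qquad \mathcal B(v)=\sum_{\{a,b\}}\int_{V_a\cap V_b}\frac{\big(v_a\cdot(x-a)-v_b\cdot(x-b)\big)^2}{|y_a-y_b|}\,P\,d\mathcal H^{d-1}.$$
*If the minimum is* nondegenerate, *meaning $\mathcal A-\mathcal B>0$, then it attracts Lloyd's algorithm. It also persists, as a nearby nondegenerate minimum, under small changes of $(\phi,P)$ in $C^2\times C^0$.*

**Lemma 2.** *Let $\nu$ be a probability measure on a convex body $V$ whose density varies by a bounded factor. Let $a$ be its centroid, and let $s$ be affine with $s(a)=0$. Then*
$$\max_V s\asymp\max_V|s|\asymp\int s_+\,d\nu=\int s_-\,d\nu .$$
*In particular, if $V$ contains a ball of radius $r$, it contains $B(a,cr)$.*

## 3 Asymptotic Analysis of Local Minima

**Intuition on the threshold.** Informally, the problem can vary by $\omega(h)$ across a cell of size $h$. This can balance a relative difference $\omega(h)$ between the sizes of neighboring cells, so sizes may follow the equation $h'=\omega(h)$. A solution connects $0$ to a positive value over a finite distance exactly when Osgood's condition fails.

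### 3.1 Local minima whose loss does not vanish

Fix a smooth problem $(\phi_0,P_0)$ and write $D_0=D_{\phi_0}$. An *$\varepsilon$-perturbation of the generator* is a problem $(\phi,P_0)$ with $\|\nabla^2\phi-\nabla^2\phi_0\|_\omega\le\varepsilon$. An *$\varepsilon$-perturbation of the density* is a problem $(\phi_0,P)$ with $\|P-P_0\|_\omega\le\varepsilon$.

We take an optimal configuration for a very uneven density and hold it in place by a small perturbation. Constants in this construction depend only on $\Omega,\phi_0,P_0$. Three small constants $\tau,\rho,\tau_0$ are fixed in that order.

**Definition 2.** *Let $\sigma$ be a modulus. A* size function *is a Lipschitz function $h:\Omega\to[0,\tau_0]$, with at most one zero, such that*
$$|\nabla h|\le\eta:=\sigma(h)\le\tau_0 .$$
*Put $w=h^{d+2}$. A set $\beta\subset\Omega$ is* separated *if $|b-b'|\ge c_1h(b)$ for distinct $b,b'\in\beta$. It is a* net *if also $\operatorname{dist}(x,\beta)\le C_1h(x)$ on $\Omega$. A* weight *is a function $g\in C^1(\mathbb R^d)$ with $|g|\le\tau h^2$ and $|\nabla g|\le\tau h$ on $\Omega$. We write*
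$$f(x,b)=D_0(x,b)+g(b),\qquad U_\beta=\inf_{b\in\beta}f(\cdot,b),\qquad u_\beta=\inf_{b\in\beta}D_0(\cdot,b).$$

A weight encodes a change of generator, as in the correspondence between Bregman and power diagrams [2]. If $g$ is compactly supported and small in $C^2$, define $\phi$ through its convex conjugate, $\phi^*=\phi_0^*+g\circ\nabla\phi_0^*$. Then $X=\nabla\phi^*\circ\nabla\phi_0$ is a diffeomorphism of $\mathbb R^d$, and
$$X(b)=b+\nabla^2\phi_0(b)^{-1}\nabla g(b),\qquad D_\phi(x,X(b))=f(x,b)+\phi(x)-\phi_0(x).\tag{2}$$
So $L(X(\beta))$ equals $\int U_\beta P$ plus a constant.

The next lemma uses the usual insertion and deletion argument [6, 7].

**Lemma 3.** *The constants $c_1\le1\le C_1$ can be chosen so that the following hold.*

*(a) Let $h>0$, let $g$ be a weight, and let $q,\mu$ be continuous. Assume either that $q=P_0/w$ and $\mu=1$, or that $q/P_0$ and $\mu/w$ lie in $[\frac12,2]$. Then $\int U_\beta q+\sum_{b\in\beta}\mu(b)$ has a minimizer among nonempty finite $\beta\subset\Omega$, and every minimizer is a net.*

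*(b) Every size function has a* ground state: *a net $\alpha\subset\{h>0\}$ such that*
$$\int(u_\gamma-u_\alpha)\frac{P_0}{w}+|\gamma\setminus\alpha|-|\alpha\setminus\gamma|\ge0\tag{3}$$
*whenever $\gamma\subset\{h>0\}$ differs from $\alpha$ in finitely many points.*

To compare a ground state $\alpha$ with a separated set $\beta$, we divide their points into *items* $i$, each with a position $x_i$ and an error $e_i$.

- A *pair* is $(a,b)\in\alpha\times\beta$ with $|a-b|\le\rho h(a)$. Its position is $a$ and its error is $|a-b|^2/h(a)^2$. Pairs are disjoint because $\rho\ll c_1$.
- Every remaining point is an *$\alpha$-single* or a *$\beta$-single*. It is its own position, and its error is $1$.

For a set $J$ of items, obtain $\alpha_J$ from $\alpha$ by deleting the $\alpha$-points of $J$ and inserting its $\beta$-points. Call $J$ *tame at $x$* if $\operatorname{dist}(x,\alpha_J)\le12C_1h(x)$, and *tame* if this holds throughout $\Omega$. Put
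$$S(J)=\sum_{i\in J}\eta(x_i)w(x_i)e_i,\qquad J_s=\{i\in J:w(x_i)>s\}.$$

**Lemma 4 (Pinning).** *For every ground state $\alpha$ there are a weight $g$ and functions $P,\mu$ with the following properties. One may require either $P=P_0$ or $g=0$.*

*(a) The weight is compactly supported, is $C^2$, and vanishes on $\alpha$. It satisfies $|g|\lesssim\eta h^2$ and $|\nabla g|\lesssim\eta h$. Both $\nabla^2g$ and $P-P_0$ are bounded by $C\sup\eta$ and have modulus $C\sigma$. They are smooth if $\alpha$ is finite.*

*(b) The function $\mu$ is continuous, lies between $w/2$ and $2w$, and is constant on each ball $B(a,\rho h(a))$, $a\in\alpha$. If $h=\delta$ on $\Omega\cap B(x,C\delta)$, then $\mu(x)$ depends only on $\delta$.*

*(c) Let $\beta$ be separated and let $J=J_0$ be finite, with $J_s$ tame for all $s\ge0$. Then*
$$\int(U_{\alpha_J}-U_\alpha)P+\sum_{b\in\alpha_J\setminus\alpha}\mu(b)-\sum_{a\in\alpha\setminus\alpha_J}\mu(a)\ \ge\ S(J).\tag{4}$$

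We apply this to an infinite ground state that accumulates at a point, with $h$ constant on a sequence of annuli. We then replace the configuration inside one annulus by a finite one. Inequality (4) makes the resulting disturbance decay exponentially across the annulus.

**Theorem 1 (Collapse).** *Suppose $\int_0^1dt/\omega(t)<\infty$. Let $(\phi_0,P_0)$ be a smooth problem, $z\in\Omega$ and $\varepsilon>0$. Some $\varepsilon$-perturbation of the generator has local minima $\alpha_n$ with*
$$|\alpha_n|\to\infty,\qquad \sup_n|\alpha_n\setminus B(z,r)|<\infty\quad\text{for every }r>0 .$$
*Consequently $\inf_nL(\alpha_n)>0$, and the empirical measures of $\alpha_n$ converge to the point mass at $z$. The same holds for some $\varepsilon$-perturbation of the density.*

**Remark:** These problems satisfy the hypotheses of [10]. Hence Lemma 1, Theorem 1 and Theorem 2 of [10] all fail if optimality is weakened to local optimality.

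### 3.2 The threshold is exact

Now let $\alpha$ be a local minimum of an $\omega$-regular problem, and put $\Delta_a=\operatorname{diam}V_a$. In Lemmas 5 and 6 and Theorem 2, constants depend only on $\Omega,\kappa,\omega$.

**Lemma 5.** *Every cell satisfies $B(a,c\Delta_a)\subset V_a$.*

Translate any one center to $0$, and subtract an affine function so that $\phi=D_\phi(\cdot,0)$. Let $u=\min_aD_\phi(\cdot,a)$. Then $\psi=\phi-u\ge0$ is the maximum of the tangent planes at the centers. Define
$$E(t)=\frac12\int_\Omega\big[(t-\psi)_+^2-(t-\phi)_+^2\big]\,dx .$$
This measures the loss within distance about $\sqrt t$ of $0$. We bound its growth by a radial variation, as in the monotonicity formulas for minimal surfaces. The essential point is that $\psi$ is affine on each cell, so the centroid condition gives the main term a sign.

**Lemma 6.** *There are constants $\theta\in[\frac12,1)$, $K\ge2$ and $R_0\le1$ with the following property. Put $Y(R)=\big(E(R^2)/R^{d+2+2\theta}\big)^{1/2}$. If $K\Delta_0\le R\le R_0$ and $Y(R/\sqrt2)\le Y(R)$, then*
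$$Y'(R)\le CR^{-\theta}\omega(Y(R)).$$

Since $\theta<1$, the factor $R^{-\theta}$ is integrable, and Osgood's argument for differential equations applies.

**Theorem 2.** *Put $\omega^*(t)=\omega(t)+t\log(e+1/t)$. Every local minimum of an $\omega$-regular problem, with any number $k$ of centers, satisfies*
$$\int_{\min_a\Delta_a}^{\max_a\Delta_a}\frac{dt}{\omega^*(t)}\le C,\qquad\int_{k^{-1/d}}^{\sqrt{L(\alpha)}}\frac{dt}{\omega^*(t)}\le C.\tag{5}$$
*If $\int_0^1dt/\omega(t)=\infty$, then $\max_a\Delta_a$ and $L(\alpha)$ tend to $0$ as $k\to\infty$, uniformly over local minima.*

**Corollary.** *Fix $\Omega$ and $\omega$. The loss tends to $0$ along every sequence of local minima with $k\to\infty$, for every $\omega$-regular problem, if and only if $\int_0^1dt/\omega(t)=\infty$.*

When $\omega(t)\gtrsim t\log(1/t)$ near $0$, the bound (5) is sharp up to the value of $C$. This follows from Theorem 1 and the next statement.

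**Proposition 1.** *Suppose $\int_0^1dt/\omega(t)=\infty$ and $\omega(t)/t\to\infty$ as $t\to0$. For every smooth problem and $\varepsilon>0$ there is $c>0$ with the following property. For arbitrarily large $k$, some $\varepsilon$-perturbation (of either kind, depending on $k$) has a nondegenerate local minimum $\alpha$ with $k$ centers and*
$$\int_{k^{-1/d}}^{\sqrt{L(\alpha)}}\frac{dt}{\omega(t)}\ge c .$$

### 3.3 The limit distributions of centroids

**Theorem 3.** *Suppose $\omega(t)/t\to\infty$ as $t\to0$. Every smooth problem has, for every $\varepsilon>0$, an $\varepsilon$-perturbation of either kind with the following property. Every probability measure on $\Omega$ is the weak limit of the empirical measures of some sequence of nondegenerate local minima with $k\to\infty$. In particular, $k^{2/d}L$ is unbounded on its local minima.*

## 4 Examples

**Case 1 (Hölder continuity).** Take $\omega(t)=t\log^2(1/t)$ near $0$, $\phi_0=|x|^2/2$ and $P_0$ uniform. Theorem 1 gives collapse with a Hessian that is Hölder continuous of every order less than $1$. It also gives collapse for ordinary $k$-means with a density of that regularity.

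**Case 2 (One logarithm).** For $\omega(t)=t\log(e+1/t)$, Theorem 2 gives $L\lesssim k^{-\gamma}$ for some $\gamma>0$. By Proposition 1, a bound that is uniform over $\varepsilon$-perturbations must have $\gamma<2/d$.

**Case 3 (Standard divergences).** On a convex body inside the open positive orthant, the Kullback–Leibler, Itakura–Saito and norm-like generators extend to smooth generators as in Definition 1. With a smooth positive density, their local minima have polynomially decaying loss by Theorem 2. An arbitrarily small Hölder perturbation of the Hessian destroys this.

## 5 Conclusion

For local minima, the hypotheses of the asymptotic theory of Bregman clustering guarantee neither its rate, nor its limit distribution, nor even vanishing loss. Osgood's condition is exactly what restores the last property. Our examples are existence results, and we make no claim about how often a given seeding reaches them. For Lipschitz problems, Theorem 2 gives a power of $k$ but does not identify the best exponent.

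# Appendix

## Proof of Lemma 1

Freeze the cells, and move $a$ toward the centroid $\bar a$ of $V_a$. The cost changes at the rate $-m_a(\bar a-a)^T\nabla^2\phi(a)(\bar a-a)$. So $a=\bar a$ at a local minimum, and $a$ is interior to $\Omega$.

Write $L=\int\phi P-\int\max_a\ell_a\,P$, where $\ell_a(x)=x\cdot y_a-\phi^*(y_a)$. The derivative of the last integral in the direction of affine functions $(\lambda_a)$ is $\sum_a\int_{V_a}\lambda_aP$.

For fixed $a$, the hyperplanes $\{\ell_a=\ell_b\}$ meet the interior of $\Omega$. They are distinct: otherwise one of three functions would be a convex combination of the other two, although each is the strict maximum at its own center. We can therefore differentiate again by moving these hyperplanes. The second derivative is
$$\sum_{\{a,b\}}\int_{V_a\cap V_b}\frac{(\lambda_a-\lambda_b)^2}{|y_a-y_b|}\,P\,d\mathcal H^{d-1}.$$
It is continuous in $(\ell_a)$ and $P$ by dominated convergence. The chain rule gives the Hessian, and the implicit function theorem gives persistence.

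Finally, $\nabla_{y_a}L=m_a(a-\bar a)$. So Lloyd's map $y_a\mapsto\nabla\phi(\bar a)$ has derivative $\mathcal A^{-1}\mathcal B$. Its eigenvalues lie in $[0,1)$ when $\mathcal A>\mathcal B$. ∎

## Proof of Lemma 2

Let $|s|$ attain its maximum $m$ at $x_0$. On $\frac34x_0+\frac14V$, which has measure $\gtrsim1$, we have $|s|\ge m/2$. Thus $\int s_+\,d\nu=\int s_-\,d\nu=\frac12\int|s|\,d\nu\gtrsim m$, while $\int s_+\,d\nu\le\max s\le m$. For the last claim take $s=v\cdot(x-a)$ for each unit vector $v$. ∎

## Proof of Lemma 3

We use two facts throughout the construction. First, over distances $O(h)$, the functions $h$, $w$ and $\eta$ change by factors $1+O(\eta)$. For $\eta$ this follows from concavity of $\sigma$. Second, since $h(b)\le h(x)+|x-b|$ and $\tau$ is small,
$$c|x-b|^2-2\tau h(x)^2\le f(x,b)\le C|x-b|^2+2\tau h(x)^2.\tag{6}$$
So if a set has a point within $O(h(x))$ of $x$, only such points can attain its minimum at $x$.

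(a) Since $\inf\mu>0$, the cardinality is bounded along minimizing sequences. A minimizer $\beta$ exists by compactness.

Suppose $R=\operatorname{dist}(x,\beta)\ge h(x)$. By (6), inserting $x$ lowers $U_\beta$ by $\gtrsim R^2$ on $\Omega\cap B(x,cR)$, a set of volume $\gtrsim R^d$. The total gain cannot exceed $\mu(x)$. In both cases this gives $R\lesssim h(x)+\tau_0R$, hence $R\lesssim h(x)$.

It follows that the cell of $b$ lies in $B(b,Ch(b))$. If another point is at distance $s\le h(b)$ from $b$, deleting $b$ raises the integral by $\lesssim s\,h(b)^{d+1}q(b)$. This must be at least $\mu(b)$, so $s\gtrsim h(b)$.

(b) If $h>0$, use (a) with $g=0$, $q=P_0/w$ and $\mu=1$. If $h(z)=0$, take such minimizers $\alpha^j$ for $\max(h,1/j)$. They are nets with uniform constants, so a subsequence converges, point by point and locally in $\Omega\setminus\{z\}$, to a net $\alpha$.

Given $\gamma$, delete from $\alpha^j$ the points converging to $\alpha\setminus\gamma$, and insert $\gamma\setminus\alpha$. For large $j$ this leaves $u_{\alpha^j}$ unchanged in a fixed neighborhood of $z$. Minimality of $\alpha^j$ therefore gives (3) in the limit. ∎

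## A local estimate

Let $V_a$ be the cells of a ground state $\alpha$ for $D_0$, and put $m_a=\int_{V_a}P_0\asymp h(a)^d$. Let $g$ be a weight vanishing on $\alpha$. On $V_a$, define $\Lambda_J=f(\cdot,b)-f(\cdot,a)$ if $J$ contains a pair $(a,b)$, and $\Lambda_J=0$ otherwise. Put
$$Q_J=U_{\alpha_J}-U_\alpha-\Lambda_J .$$
Let $e_J(a)$ be the sum of the errors of the items of $J$ within distance $Ch(a)$ of $a$, for a sufficiently large $C$.

**Lemma 7.** *If $J$ is tame at $a$, then $\int_{V_a}|Q_J|\lesssim w(a)e_J(a)$. If $J$ is tame and contains the pair $(a,b)$, then the $P_0$-mass $m_b'$ of the $f$-cell of $b$ in $\alpha_J$ satisfies $|m'_b-m_a|\lesssim h(a)^d\sqrt{e_J(a)}$.*

*Proof.* Write $h=h(a)$ and $e=e_J(a)$. By (6), only boundedly many points, all within $Ch$ of $a$, matter. If $J$ has a single there, then $e\ge1$. The claims then follow from $|Q_J|\lesssim h^2$ and $m_a,m'_b\lesssim h^d$.

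Otherwise each relevant function $f(\cdot,a')$ changes by $O(\sqrt e\,h^2)$. For $a'\neq a$, the difference $f(\cdot,a')-f(\cdot,a)$ is affine with slope $\gtrsim h$. So points enter or leave the cell only within slabs of total volume $O(\sqrt e\,h^d)$. On $V_a$, the function $Q_J$ is $O(\sqrt e\,h^2)$ in these slabs and zero elsewhere. ∎

## Proof of Lemma 4

By (3), each $a$ is the centroid of $V_a$ for the density $P_0/w$. Hence
$$F_a:=\int_{V_a}(x-a)P_0=O\big(\eta(a)h(a)^{d+1}\big).$$
The cell contains $\Omega\cap B(a,ch(a))$, so Lemma 2 gives $B(a,\rho h(a))\subset V_a$. Put $G_a(y)=(\nabla\phi_0(y)-\nabla\phi_0(a))\cdot F_a$. We will use the identity
$$D_0(x,b)-D_0(x,a)=D_0(a,b)-(\nabla\phi_0(b)-\nabla\phi_0(a))\cdot(x-a).\tag{7}$$

*Step 1: removing the factor $1/w$.* In this step $g=0$. Give $\beta$-singles the sign $+$ and $\alpha$-singles the sign $-$. By (7), inequality (3) for $\gamma=\alpha_{J_s}$ reads
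$$\int Q_{J_s}\frac{P_0}{w}+\sum_{(a,b)\in J_s}D_0(a,b)\int_{V_a}\frac{P_0}{w}+\sum_{\text{singles in }J_s}\pm1\ \ge0 .$$
Integrate over $s>0$. On $V_a$ we have $Q_{J_s}=Q_J$ for $s<(1-C\eta(a))w(a)$, and $Q_{J_s}=0$ for $s>(1+C\eta(a))w(a)$. By Lemma 7, the first term therefore contributes
$$\int Q_JP_0+O\Big(\sum_a\eta(a)w(a)e_J(a)\Big)=\int Q_JP_0+O(S(J)).$$
A pair contributes $m_aD_0(a,b)(1+O(\eta(a)))$, and a single contributes $\pm w(x_i)$. For a pair, (7) also gives $\int_{V_a}\Lambda_JP_0=m_aD_0(a,b)-G_a(b)$. Hence
$$\int(u_{\alpha_J}-u_\alpha)P_0+\sum_{\text{singles in }J}\pm w(x_i)\ \ge\ -\sum_{(a,b)\in J}G_a(b)-CS(J).\tag{8}$$

Take a smooth Whitney partition of unity $(\zeta_a)_{a\in\alpha}$ on $\{h>0\}$. Each $\zeta_a\ge0$ is supported in $B(a,Ch(a))$, equals $1$ on $B(a,\rho h(a))$, and has $j$-th derivatives $O(h(a)^{-j})$. Below, $M$ and $M'$ are large constants. The constants $c,C$ in Steps 2 and 3 do not depend on them, once $\tau_0$ is small enough.

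*Step 2a: changing the generator.* Take $P=P_0$ and
$$g(y)=\sum_a\zeta_a(y)\Big[\frac{G_a(y)}{m_a}+M\eta(a)|y-a|^2\Big].$$
On the $f$-cell of $b\in\alpha_J$ we have $U_{\alpha_J}\ge u_{\alpha_J}+g(b)$. That cell has mass $m'_b\asymp h(b)^d$, because the other points of $\alpha_J$ are at distance $\gtrsim\rho h(b)$ and $|g|\lesssim M\tau_0h^2$.

For a pair, $g(b)=G_a(b)/m_a+M\eta(a)|b-a|^2$. By Lemma 7,
$$m'_bG_a(b)/m_a=G_a(b)+O\big(\eta(a)w(a)e_J(a)\big).$$
For a $\beta$-single, $g(b)\ge cM\eta(b)h(b)^2$ when $M$ is large. Let $J^+$ consist of the pairs and $\beta$-singles of $J$. Adding these estimates to (8) gives
$$\int(U_{\alpha_J}-U_\alpha)P+\sum_{\text{singles in }J}\pm w(x_i)\ \ge\ cM\,S(J^+)-CS(J).\tag{9}$$

*Step 2b: changing the density instead.* Take $g=0$ and $P=P_0+\sum_a\pi_a$, where
$$\pi_a(x)=\chi\Big(\frac{x-a}{\rho^2h(a)}\Big)\big(M\eta(a)+\xi_a\cdot(x-a)\big).$$
Here $\chi\ge0$ is a smooth radial bump supported in the unit ball, and $\xi_a$ is chosen so that $\int(x-a)\pi_a=-F_a$. Then $|\xi_a|\lesssim\eta(a)/h(a)$. For large $M$ we have $\pi_a\ge0$ and $\int\pi_a\asymp M\eta(a)h(a)^d$.

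On the support of $\pi_a$, separation and the smallness of $\rho$ leave three cases.

- If $a$ is in no item of $J$, then $u_{\alpha_J}=u_\alpha$.
- If $a$ is a single in $J$, then $u_{\alpha_J}-u_\alpha\gtrsim h(a)^2$.
- If $(a,b)\in J$, then $u_{\alpha_J}=D_0(\cdot,b)$. By (7), $\int(u_{\alpha_J}-u_\alpha)\pi_a=D_0(a,b)\int\pi_a+G_a(b)$.

So (9) holds again, with $J^+$ now consisting of the pairs and $\alpha$-singles of $J$.

*Step 3: the remaining singles.* Put
$$\mu=\sum_a\zeta_a\,w(a)\big(1\mp M'\eta(a)\big),$$
with the minus sign in case 2a and the plus sign in case 2b. Then (b) holds, and $\mu=w(1\mp M'\eta+O(\eta))$. Pairs contribute nothing to the sums in (4). So the left side of (4) is at least
$$(cM-M')S(J^+)+M'S(J\setminus J^+)-CS(J).$$
Choose $M'=C+1$, then $M$ with $cM\ge2M'$, and then $\tau_0$. This proves (c).

For (a), each summand of $g$ has $j$-th derivatives $O(\eta(a)h(a)^{2-j})$ for $j\le3$. Over a distance $t$, its Hessian therefore changes by
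$$\lesssim\sigma(h(a))\min(1,t/h(a))\le\sigma(t).$$
The same bound holds for $\pi_a$. The supports have bounded overlap. If $\alpha$ is infinite, then $h(a)\to0$, so the series converge in $C^2$ and $C^0$ respectively. This gives (a). ∎

**From Lemma 4 to perturbations.** Take $\sigma=\varepsilon'\omega$ with $\varepsilon'$ small. In case 2b, normalize $P$. This multiplies it by $1+O(\varepsilon')$ and does not affect local minima.

In case 2a, use (2). The function $\phi^*-\phi_0^*$ is compactly supported, and its Hessian has size $O(\varepsilon')$ and modulus $O(\varepsilon')\omega$. Hence $\nabla\phi-\nabla\phi_0$ is $O(\varepsilon')$ in $C^1$. The formula $\nabla^2\phi=(\nabla^2\phi^*\circ\nabla\phi)^{-1}$ then gives $\|\nabla^2\phi-\nabla^2\phi_0\|_\omega=O(\varepsilon')$.

In both cases we obtain an $\varepsilon$-perturbation for small $\varepsilon'$. It is smooth if $\alpha$ is finite.

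## Proof of Theorem 1

*Step 1: the size function.* Let $\sigma=\varepsilon'\omega$. Since $t/\sigma(t)$ is nondecreasing,
$$\frac{\delta\log(1/\delta)}{\sigma(\delta)}\le2\int_\delta^{\sqrt\delta}\frac{dt}{\sigma(t)}\to0\qquad(\delta\to0).$$
Choose $\delta_n\downarrow0$ so that $T_n:=n\,\delta_n\log(1/\delta_n)/\sigma(\delta_n)\le2^{-n}$. Let $H$ be the continuous nondecreasing inverse of
$$t\mapsto\int_0^t\frac{ds}{\sigma(s)}+\sum_{n:\ \delta_n\le t}T_n .$$
Then $H(0)=0$, $H>0$ elsewhere, and $H'\le\sigma(H)$. Moreover $H=\delta_n$ on an interval $[r_n,r_n+T_n]$, where $r_n\to0$ and $T_n/\delta_n\to\infty$.

For small $\varepsilon'$, $h(x)=H(|x-z|)$ is a size function. Its ground state $\alpha$ is infinite and accumulates only at $z$. Let $g,P,\mu$ be given by Lemma 4. These define the perturbed problem, which does not depend on $n$.

*Step 2: finite configurations.* Fix a large $n$ and write $\delta=\delta_n$, $T=T_n$. By Lemma 4(b), $\mu$ is constant where $r_n+T/8\le|x-z|\le r_n+7T/8$. Define $\mu_n$ by extending this constant inward and keeping $\mu$ outside. Let $\beta$ minimize
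$$\mathcal E(\beta)=\int U_\beta P+\sum_{b\in\beta}\mu_n(b)$$
over nonempty finite subsets of $\Omega$. By Lemma 3(a), $\beta$ is a net for $\max(h,\delta)$. In particular, it is separated for $h$.

*Step 3: exponential decay.* Let $J(r)$ be the set of items of $\alpha$ and $\beta$ with $|x_i-z|>r$, and write $S(r)=S(J(r))$. By separation, $S(r)\lesssim1$.

For $r\ge r_n+T/4$, the set $J(r)$ is finite and tame. Indeed, if $x$ is more than $3C_1h(x)$ inside or outside the sphere of radius $r$, the net property of $\alpha$ or $\beta$ applies. Otherwise first move $x$ a distance $10C_1h(x)$ toward $z$, which is possible since $h(x)\le\tau_0|x-z|$. Each $J(r)_s$ has the form $J(r')$ with $r'\ge r$, so (4) applies to $J(r)$.

Now let $r_n+T/4\le r\le r_n+T/2$, put $J=J(r)$, and let $J^c$ be the remaining items. The set $\alpha_{J^c}$ is finite, so $\mathcal E(\alpha_{J^c})-\mathcal E(\beta)\ge0$. Add this to (4). The sums of $\mu$ cancel, leaving
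$$S(r)\le\int\big(U_{\alpha_J}+U_{\alpha_{J^c}}-U_\alpha-U_\beta\big)P .$$
Away from the sphere, the two mixed sets coincide locally with $\alpha$ and $\beta$ in some order. By (6), the integrand thus vanishes at distance more than $C\delta$ from the sphere.

Near the sphere, $J$, $J^c$ and $J\cup J^c$ are all tame, by the argument above. Since $\Lambda_J+\Lambda_{J^c}=\Lambda_{J\cup J^c}$, the integrand equals $Q_J+Q_{J^c}-Q_{J\cup J^c}$. As $\eta=\sigma(\delta)$ there, Lemma 7 gives
$$S(r+C\delta)\le S(r)\le\frac{C}{\sigma(\delta)}\big(S(r-C\delta)-S(r+C\delta)\big).$$
As in Widman's hole-filling argument [15], rearrange this to
$$S(r+C\delta)\le(1+c\sigma(\delta))^{-1}S(r-C\delta)$$
and iterate. We obtain
$$S(r_n+T/2)\lesssim\exp\big(-c\sigma(\delta)T/\delta\big)=\delta^{cn}.$$

Every item of $J(r_n+T/2)$ has $\eta w\ge\sigma(\delta)\delta^{d+2}\ge\sigma(1)\delta^{d+3}$. So for large $n$, all these items are pairs with $|b-a|<\rho h(a)/2$.

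*Step 4: local minimality.* It follows that $\mu_n$ is constant near every point of $\beta$. Hence $\beta$ locally minimizes $\int U_\beta P$ on $\Omega^{|\beta|}$. For a perturbation of the density, take $\alpha_n=\beta$.

For a perturbation of the generator, we first check that $\beta$ avoids $\partial\Omega$. Let $b\in\beta$ and $\hat h=\max(h(b),\delta)$. The $f$-cell of $b$ is convex and contains $\Omega\cap B(b,c\hat h)$. By Lemma 2, its centroid $\bar b$ is at distance $\gtrsim\hat h$ from $\partial\Omega$. Moving $b$ toward $\bar b$, with the cell frozen, changes the cost per unit mass at the rate
$$-(\bar b-b)^T\nabla^2\phi_0(b)(\bar b-b)+\nabla g(b)\cdot(\bar b-b).$$
Since $|\nabla g(b)|\lesssim\tau_0\hat h$, this would be negative if $b\in\partial\Omega$.

So $\beta$ is interior, and by (2), $\alpha_n=X(\beta)$ is a local minimum of $L$ on $(\mathbb R^d)^{|\beta|}$. Its cells have positive mass, so its points are their centroids and lie in $\Omega$. Also $|X(b)-b|\le|b-z|/2$.

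*Step 5: conclusion.* Outside a ball shrinking to $z$, the points of $\beta$ are paired with those of $\alpha$. So $|\alpha_n|\to\infty$, while the number of centers outside any $B(z,r)$ stays bounded. This gives convergence to the point mass. A fixed ball of $\Omega$ away from $z$ has only boundedly many centers near it, so its contribution to the loss is bounded below. ∎

## Proof of Lemma 5

Translate $a$ to $0$. Write $V=V_a$ and $\Gamma=\partial V\cap\operatorname{int}\Omega$, and let $n$ be the outer normal. On $V_a\cap V_b$,
$$x\cdot n=\frac{D_\phi(a,b)}{|y_a-y_b|}\asymp|y_a-y_b| .$$
Apply $\mathcal B\le\mathcal A$ with only $v_a$ nonzero, and sum over an orthonormal basis. This gives $\int_\Gamma|x|^2/(x\cdot n)\lesssim|V|$. Since $\int_\Gamma x\cdot n\le d|V|$, Cauchy–Schwarz yields
$$\int_\Gamma|x|\lesssim|V|.\tag{10}$$

Let $r=\operatorname{dist}(0,\partial V)$. By Lemma 2 there is a unit vector $v$ with $|x\cdot v|\le C_0r$ on $V$. We may assume $r$ is smaller than a suitable constant, since otherwise there is nothing to prove. After changing the sign of $v$ if necessary, there is then $y\in\Omega$ with $(y-x)\cdot v\ge c$ on $V$. Consider
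$$Z(x)=|x|\,(x\cdot v+C_0r)\,(y-x).$$
On $V$ we have $\operatorname{div}Z\ge c|x|-Cr$ and $|Z|\lesssim r|x|$. On $V\cap\partial\Omega$ we have $Z\cdot n\le0$, by convexity. The divergence theorem and (10) give $\int_V|x|\lesssim r|V|$. By Lemma 2, $\int_V|x|\gtrsim\Delta_a|V|$. Hence $r\gtrsim\Delta_a$. ∎

## Proof of Lemma 6

*Step 1: localization.* For $a\neq0$, Lemma 5 gives $\Delta_a\lesssim|a|$. Also $D_\phi(x,a)\le D_\phi(x,0)$ on $V_a$. Together these show that
$$|x|\asymp|a|\quad\text{on }V_a,\qquad a\ne0.\tag{11}$$
If $|x|>2\Delta_0$, then $x/2\in V_a$ for some $a\ne0$. With $\ell_a$ the tangent plane at $a$,
$$\psi(x)\ge\ell_a(x)=2\psi(x/2)-\ell_a(0)\ge D_\phi(0,a)\gtrsim|x|^2 .$$
So for $R\ge\Delta_0$ and $t=R^2$, every cell meeting $\{\psi<t\}$ lies in $B(0,CR)$. Only these cells matter below. Choose $K$ so that $V_0\subset\{\phi\le t/20\}$ whenever $R\ge K\Delta_0$.

*Step 2: radial variation.* Put $W=(t-\psi)_+$, $W_0=(t-\phi)_+$ and $N=(W^2-W_0^2)/2$. Then
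$$E=\int N,\qquad E'=\int(W-W_0),\qquad W_0u\le N\le Wu .$$
Direct differentiation gives
$$(2t\partial_t+x\cdot\nabla-4)N=(W-W_0)(2\phi-x\cdot\nabla\phi)+W(x\cdot\nabla u-2u).$$
Since $N\ge0$ and $x\cdot n\ge0$ on $\partial\Omega$, we have $\int x\cdot\nabla N\ge-dE$. Also $|2\phi-x\cdot\nabla\phi|\lesssim t\,\omega(R)$. Therefore
$$(1-C\omega(R))\,2tE'\le(d+4)E+\int W(x\cdot\nabla u-2u).\tag{12}$$
On $V_a$ we have $|x-a|\asymp\sqrt u$. Taylor's formula and the regularity of $P$ give
$$x\cdot\nabla u-2u=a^T\nabla^2\phi(a)(x-a)\,\frac{P(x)}{P(a)}+O\big(R\sqrt u\,\omega(\sqrt u)\big).\tag{13}$$

*Step 3: the main term is negative.* It vanishes for $a=0$. For $a\ne0$, let $\nu$ be $P$ conditioned on $V_a$, and put
$$s(x)=\nabla\phi(a)\cdot(x-a)=\psi(x)-\psi(a).$$
Then $\int(x-a)\,d\nu=0$. Lemmas 2 and 5 give $\int s_\pm\,d\nu\asymp|a|\Delta_a$. Since $W$ is a nonincreasing function of $s$,
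$$I:=-\int Ws\,d\nu=\int|W-W(a)|\,|s|\,d\nu\ \gtrsim\ |a|\Delta_a\int|W-W(a)|\,d\nu .$$
The last step is Chebyshev's inequality for similarly ordered functions, applied on $\{s>0\}$ and on $\{s<0\}$.

We have $\nabla^2\phi(a)a=\nabla\phi(a)+O(|a|\omega(R))$. Subtracting the constant $W(a)$ from $W$ therefore shows, for small $R_0$, that
$$\int W\,a^T\nabla^2\phi(a)(x-a)\,d\nu\le-(1-C\omega(R))I\le-I/2 .$$

Next we bound $I$ from below. Because $W\le t$, the product $We^{s/t}$ is nonincreasing in $s$. Apply Chebyshev's inequality for the measure $e^{-s/t}d\nu$, and use $\int s\,d\nu=0$ and $|s|\lesssim t$:
$$\frac{\int Ws\,d\nu}{\int W\,d\nu}\le\frac{\int s\,(e^{-s/t}-1)\,d\nu}{\int e^{-s/t}\,d\nu}\le-\frac{c}{t}\int s^2\,d\nu\le-\frac{c'|a|^2\Delta_a^2}{t}.$$
By (11) and $N\lesssim W\Delta_a^2$, this gives $I\gtrsim\int(\phi/t)N\,d\nu$. Summing over cells, the main term of (13) contributes at most $-c\int_{\{\phi>t/20\}}N$ to (12).

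Since $d+2+2\theta\ge4$, the hypothesis $Y(R/\sqrt2)\le Y(R)$ gives $E(t/2)\le E(t)/4$. Hence
$$\int_{\{\phi\le t/20\}}N\le t\int_{\{\phi\le t/20\}}u\le\tfrac{20}{9}E(t/2)\le\tfrac59E(t).$$
The main term thus contributes at most $-c_2E$, where $c_2>0$ does not depend on $\theta$.

*Step 4: the error term.* Split $W=W_0+(W-W_0)$. The second part contributes $O(t\,\omega(R)E')$ to (12). For the first, put $A=R^\theta Y(R)$, so that $E=R^{d+2}A^2$. Concavity gives
$$\sqrt u\,\omega(\sqrt u)\le A\omega(A)+u\,\omega(A)/A .$$
Since $\int W_0\lesssim R^{d+2}$ and $\int W_0u\le E$, we arrive at
$$(1-C\omega(R))\,2tE'\le(d+4-c_2)E+CR^{d+3}A\,\omega(A).$$
Choose $\theta\in[\frac12,1)$ with $2\theta>2-c_2$, and then $R_0$ small. It follows that
$$2tE'-(d+2+2\theta)E\le CR^{d+3}A\,\omega(A).$$
The left side equals $2YY'R^{d+3+2\theta}$. Since $A\le Y$, this proves the lemma. ∎

## Proof of Theorem 2

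Suppose $K\Delta_0\le R_0$. Let $\bar Y(R)$ be the maximum of $Y$ on $[K\Delta_0/\sqrt2,R]$. This function is Lipschitz. For almost every $R\in[K\Delta_0,R_0]$, either $\bar Y'=0$, or $\bar Y=Y$, $\bar Y'=Y'$ and Lemma 6 applies. Since $\theta<1$, integration gives
$$\int_{\bar Y(K\Delta_0)}^{\bar Y(R_0)}\frac{dt}{\omega(t)}\le C .$$

By Step 1 of the preceding proof, $E(R^2)\lesssim R^{d+4}$ for $R\ge\Delta_0$. So $\bar Y(K\Delta_0)\lesssim\Delta_0^{1-\theta}$.

By (11) and the choice of $K$, there is a constant $r_*>0$ such that every cell $V_a$ meeting $B(0,r_*)$ lies in $\{\phi\le R_0^2/2\}$. For such a cell, Lemma 5 gives $\bar Y(R_0)^2\gtrsim\int_{V_a}u\gtrsim\Delta_a^{d+2}$.

Because $\omega^*(t)\ge t\log(e+1/t)$, the integral of $1/\omega^*$ between $s$ and a fixed multiple of a fixed positive power of $s$ is bounded, uniformly for $0<s\le\operatorname{diam}\Omega$. Therefore
$$\int_{\Delta_0}^{\Delta_a}\frac{dt}{\omega^*(t)}\le C\tag{14}$$
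whenever $V_a$ meets $B(0,r_*)$.

If $\Delta_0\ge\min(R_0/K,r_*/2)$, then (14) holds trivially for all cells. Hence (14) holds for any two cells at distance at most $r_*/2$. A chain of boundedly many such steps joins the smallest cell to the largest, proving the first bound in (5). The second follows because $\min\Delta_a\lesssim k^{-1/d}$ by Lemma 5, and $L\lesssim\max\Delta_a^2$.

It remains to show that $\omega^*$ inherits Osgood's condition. The function $\lambda(s)=e^{-s}/\omega(e^{-s})$ is nonincreasing, and the condition says that $\int^\infty\lambda=\infty$. By Cauchy condensation, $\sum_j2^j\lambda(2^j)=\infty$. Hence $\sum_j\min(2^j\lambda(2^j),1)=\infty$, and condensation gives $\int^\infty\min(\lambda(s),1/s)\,ds=\infty$. This is equivalent to $\int_0^1dt/\omega^*=\infty$. Now (5) forces $\max\Delta_a\to0$ uniformly as $k\to\infty$. ∎

## Proofs of Proposition 1 and Theorem 3

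Let $h>0$ be a size function for $\sigma=\varepsilon'\omega$. Let $\alpha$ be the finite ground state from Lemma 3, and apply Lemma 4. If $\beta$ is close to $\alpha$ and has the same cardinality, all items are pairs and every set of items is tame. Then (4) shows that $\int U_\beta P$ grows at least quadratically away from $\alpha$. So $X(\alpha)$ is a nondegenerate local minimum of the perturbed problem. Here $X$ is the identity for a perturbation of the density, and in either case $|X(a)-a|\lesssim\eta(a)h(a)$.

*Proposition 1.* Divide the range of the first coordinate on $\Omega$ into three intervals of equal length $l$. Let $h$ depend only on this coordinate. It equals $\delta$ on the first interval, solves $h'=\sigma(h)$ on the second, and equals a constant $\delta'$ on the third. Then
$$\int_\delta^{\delta'}\frac{dt}{\omega(t)}=\varepsilon'l .$$
By Osgood's condition, $\delta'\to0$ as $\delta\to0$, so $h$ is a size function for small $\delta$. The net property gives $k\gtrsim\delta^{-d}$ and $L\gtrsim\delta'^2$. Since $t/\omega(t)\to0$, multiplying the endpoints of the integral by constants changes it by $o(1)$. The claim follows with $c=\varepsilon'l/2$. ∎

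*Theorem 3.* Let $\nu$ be a smooth positive probability density on $\Omega$. Define $h_0$ by
$$\nu=(\det\nabla^2\phi_0)^{1/(d+2)}P_0^{d/(d+2)}h_0^{-d}.$$
Since $\omega(t)/t\to\infty$, for any fixed $\varepsilon'>0$ the function $h=th_0$ is a size function for all small $t$. Its ground state is an optimal set of $k$ centers for the density proportional to $P_0h_0^{-(d+2)}$, and $k\to\infty$ as $t\to0$. By (1), its empirical measure converges to $\nu$.

Thus every smooth problem has an arbitrarily small smooth perturbation with a nondegenerate local minimum that has arbitrarily many centers and empirical measure arbitrarily close to $\nu$.

Fix a metric for weak convergence. Let $\nu_1,\nu_2,\dots$ list a dense family of smooth positive densities, each infinitely often. At stage $n$, perturb the current problem to obtain a nondegenerate local minimum with at least $n$ centers and empirical measure within $1/n$ of $\nu_n$. Choose the sizes of the perturbations so that their sum is small and less than $\varepsilon$. By Lemma 1, we can also make them decrease so fast that the minimum from stage $n$ persists in the limit problem, with empirical measure within $2/n$ of $\nu_n$. Every probability measure is then a limit along a subsequence.

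Along a subsequence converging to a point mass, a fixed ball away from that point has only $o(k)$ centers near it. Hence $k^{2/d}L\to\infty$. ∎
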